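# On Accelerating Stochastic Gradient Descent without Momentum: Optimal Rates and Memory Requirements

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much optimizer memory is needed to improve the convergence exponent of single-pass stochastic gradient descent (SGD). The setting is least squares with covariance eigenvalues $\lambda_i\le i^{-\nu}$, source exponent $\zeta\in(0,2)$ and noise level $\sigma$. Known improvements on the rate $T^{-\zeta}$ from $T$ samples use momentum, preconditioning or infinite memory. We prove that the last iterate of plain minibatch SGD, under an explicit schedule of step sizes and batch sizes, has excess risk $O\big(T^{-\theta\zeta}+(\sigma^2/T)^{\nu\zeta/(\nu\zeta+1)}\big)$ for every $\theta\le\nu$ with $\theta<2$. For $\nu<2$ this is the minimax rate over all estimators. For every $\nu>1$ it gives the best exponent available to linear methods with any number of memory buffers. We also prove that, with batch size one, no step-size schedule improves on $T^{-\zeta}$. Thus one buffer, used only to accumulate a minibatch, is necessary and sufficient for full acceleration.

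## 1 Introduction

On least squares problems with power-law spectra, the risk of SGD decays as a power of the number of samples. The exponent is often worse than the statistical limit, because directions of small curvature are learned too slowly. With exact gradients, a single momentum buffer doubles the exponent. With stochastic gradients, momentum also amplifies the sampling noise, and the picture is much less complete.

Recent work has approached this difficulty through the memory of the optimizer. Yarotsky and Velikanov (2024) introduced a general class of methods with $M$ auxiliary vectors. They showed that stable methods with constant coefficients keep the exponent of SGD for every finite $M$. With one buffer and time-dependent coefficients, the exponent can be multiplied by up to $2-1/\nu$ (Yarotsky and Velikanov, 2024; Ferbach et al., 2025). With infinite memory, larger factors are possible on part of the parameter range (Yarotsky, 2025). These results leave a basic question open: *what is the best exponent attainable with $M$ buffers?* A related question is whether plain SGD can be statistically optimal in one pass on the "hard" problems for which multiple passes have been proposed (Pillaud-Vivien et al., 2018).

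This paper answers both questions for $0<\zeta<2$, under a bounded-kurtosis assumption.

1. We construct a schedule under which minibatch SGD, with no momentum and no averaging, multiplies the noiseless exponent by $\nu$ when $\nu<2$, and by any factor below $2$ when $\nu\ge2$. With label noise it attains the minimax rate whenever $\zeta+1/\nu>1/2$. The classical threshold for single-pass SGD is $\zeta+1/\nu\ge1$.
2. We show that further buffers cannot improve these exponents. We also show that without a buffer no acceleration is possible, even with arbitrarily long or negative steps.

The optimal exponent therefore jumps between $M=0$ and $M=1$ and is constant afterwards. The schedule takes occasional steps far beyond the stability threshold. Each one causes a large temporary rise in the loss, and hence in the gradient noise. Our main technical task is to show that this feedback can be controlled by concentrating the samples on a sparse set of steps.

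## 2 Related Work

Three lines of research bear on our results: statistical rates for SGD, optimizers with memory, and long-step schedules.

The minimax rate under source and capacity conditions goes back to Caponnetto and De Vito (2007). Dieuleveut and Bach (2016) showed that averaged single-pass SGD attains it on a range of problems with $\zeta+1/\nu\ge1$, and obtained $T^{-\zeta}$ below that threshold. Pillaud-Vivien et al. (2018) recovered optimal rates on hard problems by reusing the data, under an embedding assumption in place of our kurtosis assumption. Noiseless rates were studied by Berthier et al. (2020) and Varre et al. (2021). Our starting point, a Volterra-type recursion for the risk, is standard in this literature (see, e.g., Paquette et al., 2021).

Jain et al. (2018) proved that a suitable momentum method accelerates strongly convex least squares, and Zhang et al. (2024) studied the optimality of such methods in high dimension. For noiseless power-law problems with $\zeta<2-1/\nu$, the closest results are as follows. Each entry is the supremum of the factors by which the exponent $\zeta$ is multiplied.

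| Method | Buffers | Factor |
|---|---|---|
| Constant coefficients (Yarotsky and Velikanov, 2024) | finite | $1$ |
| Scheduled momentum (heuristic in the same paper; Ferbach et al., 2025) | $1$ | up to $2-1/\nu$ |
| Corner algorithms (Yarotsky, 2025) | $\infty$ | $\min\{2,\nu,2/(\zeta+1/\nu)\}$ |
| Scheduled minibatch SGD (this paper) | $1$ | $\min\{2,\nu\}$, optimal |

More recent work examines batch-size trade-offs for momentum (Morwani et al., 2026) and multi-timescale momentum (Graldi et al., 2026). The preprint arXiv:2612.08755 combines momentum with a preconditioner that stores an approximate top eigenspace. Such preconditioners lie outside the class of methods defined below.

For deterministic quadratics, acceleration by Chebyshev step sizes is due to Young (1953). Lebedev and Finogenov (1971) found stable orderings of these steps, and Agarwal et al. (2021) analyzed them under additive perturbations. Grimmer (2024) and Altschuler and Parrilo (2023) developed long steps for convex functions. Indexing step sizes by the valuation of the time index, as we do, appears in the silver schedule of the latter paper. The additional difficulty here is that sampling noise is multiplicative and couples all eigendirections. A temporary blow-up in one direction sends noise into flat directions, where it persists.

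## 3 Problem Formulation

We observe independent copies of $(x,y)\in\mathbb R^d\times\mathbb R$, where $y=x^\top w_*+\xi$ and $\mathbb E[\xi x]=0$. Let $H=\mathbb E[xx^\top]$ have eigenvalues $1\ge\lambda_1\ge\dots\ge\lambda_d>0$. The excess risk of $w$ is $\|w-w_*\|_H^2$, where $\|u\|_H^2=u^\top Hu$. For a fixed constant $\chi\ge3$, we assume throughout that

$$
\mathbb E(x^\top u)^4\le\chi\|u\|_H^4\quad\text{for all }u,\qquad \mathbb E[\xi^2xx^\top]\preceq\sigma^2H. \tag{1}
$$

Centered Gaussian inputs satisfy the first condition. For $\nu>1$, $\zeta\in(0,2)$ and $\sigma\in[0,1]$, let $\mathcal P(\nu,\zeta,\sigma)$ be the class of such problems, of any dimension, with

$$
\lambda_i\le i^{-\nu}\quad\text{for all }i,\qquad \|H^{(1-\zeta)/2}w_*\|\le1 .
$$

The *worst-case risk* of a method is the supremum of its expected excess risk over this class.

**Methods with memory.** We use the model of Yarotsky and Velikanov (2024), with one sample per update.

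**Definition 3.1.** A *memory-$M$ method* maintains $w_t\in\mathbb R^d$ and $M$ buffers in $\mathbb R^d$, all initially zero. At time $t$ it draws a fresh sample and computes $(x^\top w_{t-1}-y)x$. The increment $w_t-w_{t-1}$ and each new buffer are linear combinations of this gradient and the old buffers. The coefficients are deterministic scalars, which may depend on $t$, the sample budget and the class parameters. The output is the last iterate.

Memory-0 methods are SGD with batch size one and arbitrary step sizes. Momentum, multi-timescale momentum and iterate averaging are covered by larger $M$.

**Minibatch SGD.** Given deterministic step sizes $\eta_t$ and batch sizes $B_t$, let $w_0=0$ and

$$
w_t=w_{t-1}-\frac{\eta_t}{B_t}\sum_{i=1}^{B_t}(x_{t,i}^\top w_{t-1}-y_{t,i})\,x_{t,i},\qquad t=1,\dots,n. \tag{2}
$$

Every sample is used once, so the cost is $\sum_tB_t$. This is a memory-1 method whose buffer holds the partial sum of the current batch. Write

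$$
L_t=\mathbb E\|w_t-w_*\|_H^2,\qquad p_{s,t}(\lambda)=\prod_{s<r\le t}(1-\eta_r\lambda).
$$

**Proposition 3.2.** *The iterates (2) satisfy*

$$
L_t\le\|p_{0,t}(H)w_*\|_H^2+2\chi\sum_{s=1}^t\frac{\eta_s^2}{B_s}(L_{s-1}+\sigma^2)\operatorname{tr}\big(H^2p_{s,t}(H)^2\big). \tag{3}
$$

*If $x$ is centered Gaussian and $\xi=0$, then also*

$$
L_t\ge\|p_{0,t}(H)w_*\|_H^2+\sum_{s=1}^t\frac{\eta_s^2}{B_s}L_{s-1}\operatorname{tr}\big(H^2p_{s,t}(H)^2\big). \tag{4}
$$

*Proof.* The error $e_t=w_t-w_*$ obeys $e_t=(I-\eta_tH)e_{t-1}-\eta_tz_t$, where the $z_t$ are martingale differences. Hence

$$
L_t=\|p_{0,t}(H)w_*\|_H^2+\sum_{s\le t}\eta_s^2\operatorname{tr}\big(Hp_{s,t}(H)^2\,\mathbb E[z_sz_s^\top]\big).
$$

By (1) and Cauchy–Schwarz, a single gradient $(x^\top e-\xi)x$ has covariance at most $2(\chi\|e\|_H^2+\sigma^2)H$. In the noiseless Gaussian case, its covariance is $\|e\|_H^2H+Hee^\top H\succeq\|e\|_H^2H$. Averaging over the batch divides the covariance by $B_s$. ∎

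Below, $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $\chi$, the fixed exponents, and the base $b$ of the schedule. They never depend on the dimension, the horizon or the noise level.

## 4 Acceleration by Scheduling

The following theorem gives the rate attained by a suitable schedule. It is proved in Appendices A and B.

**Theorem 4.1 (Acceleration without momentum).** *Let $\nu>1$, $\zeta\in(0,2)$, and $\theta\in(1,2)$ with $\theta\le\nu$. For every $T\ge1$ and $\sigma\in[0,1]$ there is a deterministic schedule with $\sum_tB_t\le T$ such that, on every problem in $\mathcal P(\nu,\zeta,\sigma)$, the last iterate of (2) satisfies*

$$
L_n\lesssim T^{-\theta\zeta}+\Big(\frac{\sigma^2}{T}\Big)^{\frac{\nu\zeta}{\nu\zeta+1}} .
$$

We now describe the schedule. It is defined for exponents $\tau\in(1/2,1)$ and $\gamma\in(0,\tau]$. Theorem 4.1 uses $\tau=1/\theta$ and $\gamma=1/\nu$.

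**Step sizes.** Choose a base $b\ge2$ so large that

$$
m=\lceil3\sqrt b\,\ln b\rceil+1\qquad\text{satisfies}\qquad\alpha:=\log_bm<\tau .
$$

This is possible because $\alpha\to1/2$ as $b\to\infty$. Let $h_1,\dots,h_{m-1}\in(1,b)$ be the reciprocals of the Chebyshev nodes of $[1/b,1]$:

$$
\frac1{h_a}=\frac{1+1/b}2+\frac{1-1/b}2\cos\frac{(2a-1)\pi}{2(m-1)} .
$$

For $t\ge1$, let the *level* $v(t)$ be the number of trailing zeros of $t$ in base $m$, and let $a(t)$ be its last nonzero digit. Set

$$
\eta_t=b^{v(t)}h_{a(t)} . \tag{5}
$$

This sequence depends only on $b$. A stretch of $\ell$ steps damps the eigenvalues above roughly $1/\langle\ell\rangle$, where

$$
\langle\ell\rangle=(1+\ell)^{1/\alpha}.
$$

We run $n=m^K-1$ steps for an integer $K\ge1$, and write $\kappa=\langle n\rangle=b^K$.

**Batch sizes.** Put

$$
\beta=\frac{\alpha+\tau}2,\qquad\delta=\min\Big\{\beta,1-\frac\zeta2\Big\},\qquad\varepsilon_j=b^{-(K-j)(\tau-\beta)/2}\quad(0\le j\le K).
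$$

Let $[t]_j=m^j\lfloor t/m^j\rfloor$. Starting from $\omega_0=0$, define

$$
f_j(t)=1+\sum_{i=j}^K\varepsilon_ib^{-i}\omega_{[t]_i},\qquad\omega_t=b^{v(t)}f_{v(t)+1}(t). \tag{6}
$$

The first formula applies for $0\le t\le n$ and $0\le j\le K+1$, and the second for $1\le t\le n$. The recursion is well defined because $[t]_i<t$ for $i>v(t)$. Given a budget parameter $N$, set

$$
B_t=\lceil N(\varphi_t+\psi_t)\rceil,\qquad
\varphi_t=\Big(\frac{\omega_t}{\langle t\rangle}\Big)^{\beta}\Big(\frac{\langle t\rangle}{\kappa}\Big)^{\delta},\qquad
\psi_t=\frac{\omega_t}{\langle n-t\rangle}\Big(\frac{\langle n-t\rangle}{\kappa}\Big)^{\gamma/2}. \tag{7}
$$

Theorem 4.1 follows from a bound that applies to general spectra.

**Theorem 4.2 (Risk of the schedule).** *Fix $\tau\in(1/2,1)$, $\gamma\in(0,\tau]$, $\zeta\in(0,2)$ and $b$ as above. There is a constant $A\ge1$ with the following property. Suppose that (1) holds, that $\|H^{(1-\zeta)/2}w_*\|\le R$, and that for some $D\ge1$,*

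$$
\#\{i:\lambda_i\ge\lambda\}\le D\lambda^{-\gamma}\qquad\text{for all }\lambda\in(0,1].
$$

*If $N\ge AD\kappa^\tau$, then the schedule (5)–(7) satisfies*

$$
\sum_{t=1}^nB_t\lesssim N,\qquad L_n\lesssim R^2\kappa^{-\zeta}+\frac{\sigma^2D\kappa^\gamma}N .
$$

The two terms are the familiar bias and variance bounds for ridge regression with penalty $1/\kappa$.

The mechanism is as follows. In any window of time, the step sizes (5) compensate for every long step except possibly the longest one. The loss therefore has spikes that decay in a predictable way, and $f_0(t)^2$ bounds their relative height. A step taken during a spike produces as much noise as a step of size $\omega_t$ taken at the baseline loss. The term $\varphi_t$ assigns samples according to this effective step size. The term $\psi_t$ reduces the label noise that reaches the last iterate. Spikes generate smaller spikes in turn, but the total cost of the cascade is bounded by a convergent product over scales.

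**Strongly convex problems.** Restarting the schedule gives linear convergence.

**Corollary 4.3.** *Suppose that (1) holds with $\sigma=0$, and that $\lambda_1=1$ and $\lambda_d=\mu$. For every fixed $\epsilon\in(0,1/2)$, scheduled minibatch SGD reduces the expected excess risk by a factor $2^k$ using $O\big(k\operatorname{tr}(H^{1/2})\,\mu^{-1/2-\epsilon}\big)$ samples.*

For Gaussian inputs, the guarantee of Jain et al. (2018) for their momentum method is $\sqrt{d\operatorname{tr}(H)/\mu}$ samples per halving, up to logarithms. Since $\operatorname{tr}(H^{1/2})\le\sqrt{d\operatorname{tr}H}$, Corollary 4.3 is never worse by more than $O(\mu^{-\epsilon})$. It can be polynomially better: for $\lambda_i=i^{-2}$, the two bounds are $d^{3/2}$ and $d^{1+2\epsilon}\log d$.

## 5 Optimality and the Role of Memory

We next compare Theorem 4.1 with what other methods can do. The first comparison uses classical arguments, which we include in Appendix C.1 for completeness. Part (ii) is the polynomial method of Nemirovsky (1992).

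**Theorem 5.1 (Limits for all methods).** *On $\mathcal P(\nu,\zeta,\sigma)$, with $T$ samples:*

*(i) every estimator has worst-case risk $\gtrsim T^{-\nu\zeta}+(\sigma^2/T)^{\nu\zeta/(\nu\zeta+1)}$;*

*(ii) every memory-$M$ method has worst-case risk $\gtrsim T^{-2\zeta}$, uniformly in $M$.*

With exact gradients, step sizes alone give full acceleration, so one might hope to dispense with the batches as well. The next result, proved in Appendix C.2, rules this out.

**Theorem 5.2 (Small batches prevent acceleration).** *Consider (2) with at most $T$ steps, arbitrary deterministic real step sizes, and batch sizes at most $B$. Its worst-case risk on $\mathcal P(\nu,\zeta,\sigma)$ is $\gtrsim(B^{2\nu}T)^{-\zeta}$. In particular, every memory-0 method has worst-case risk $\gtrsim T^{-\zeta}$.*

**One buffer is necessary and sufficient.** Fix $\nu,\zeta,\sigma$. Let $\varrho_M$ be the supremum of all $\varrho$ for which memory-$M$ methods with $T$ samples attain worst-case risk $O(T^{-\varrho})$. Combining Theorems 4.1, 5.1 and 5.2 gives the following.

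**Corollary 5.3.** *Let $\nu>1$ and $0<\zeta<2$. Then $\varrho_0\le\zeta$, and for every $M\ge1$,*

$$
\varrho_M=\begin{cases}\zeta\min\{2,\nu\},&\sigma=0,\\[2pt]\min\Big\{2\zeta,\dfrac{\nu\zeta}{\nu\zeta+1}\Big\},&\sigma>0.\end{cases}
$$

*The same value holds if $M$ may grow with $T$. Scheduled minibatch SGD is minimax optimal among all estimators, up to a constant factor, if $\nu<2$, or if $\sigma>0$ and $\zeta+1/\nu>1/2$.*

For the last assertion, take $\theta=\nu$ in the first case and an admissible $\theta\ge1/(\zeta+1/\nu)$ in the second. In the second case the constant may depend on the fixed $\sigma$.

## 6 Conclusion

For least squares under power-law conditions, scheduling the step size and the batch size achieves the best exponent available to linear optimizers with unlimited memory. Scheduling the step size alone, at batch size one, achieves no acceleration. In particular, a single pass of plain SGD is statistically optimal on a large part of the hard regime.

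The results have several limits. When $\nu\ge2$, we approach the exponent $2\zeta$ but do not prove the endpoint rate $T^{-2\zeta}$. The constants are large and deteriorate as $\theta\to2$, so we make no claim about practical performance. The batch schedule uses the class parameters, and the analysis assumes a quadratic loss and exact arithmetic. Removing these restrictions remains open.

## References

- N. Agarwal, S. Goel, C. Zhang. Acceleration via fractal learning rate schedules. *ICML*, 2021.
- J. Altschuler, P. Parrilo. Acceleration by stepsize hedging II: Silver stepsize schedule for smooth convex optimization. Preprint, 2023.
- R. Berthier, F. Bach, P. Gaillard. Tight nonparametric convergence rates for stochastic gradient descent under the noiseless linear model. *NeurIPS*, 2020.
- A. Caponnetto, E. De Vito. Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.*, 2007.
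- A. Dieuleveut, F. Bach. Nonparametric stochastic approximation with large step-sizes. *Ann. Statist.*, 2016.
- D. Ferbach, K. Everett, G. Gidel, E. Paquette, C. Paquette. Dimension-adapted momentum outscales SGD. Preprint, 2025.
- J. Graldi, A. Orvieto, A. Koloskova. How multi-timescale memory cools optimization: Theory and evidence from AdEMAMix. arXiv:2611.29588, 2026.
- B. Grimmer. Provably faster gradient descent via long steps. *SIAM J. Optim.*, 2024.
- P. Jain, S. Kakade, R. Kidambi, P. Netrapalli, A. Sidford. Accelerating stochastic gradient descent for least squares regression. *COLT*, 2018.
- V. Lebedev, S. Finogenov. Ordering of the iterative parameters in the cyclical Chebyshev iterative method. *USSR Comput. Math. Math. Phys.*, 1971.
- D. Morwani, A. Meterez, P. Nair, S. Kakade. Compute efficiency and serial runtime tradeoffs for stochastic momentum methods. arXiv:2606.19179, 2026.
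- A. Nemirovsky. Information-based complexity of linear operator equations. *J. Complexity*, 1992.
- C. Paquette, K. Lee, F. Pedregosa, E. Paquette. SGD in the large: Average-case analysis, asymptotics, and stepsize criticality. *COLT*, 2021.
- L. Pillaud-Vivien, A. Rudi, F. Bach. Statistical optimality of stochastic gradient descent on hard learning problems through multiple passes. *NeurIPS*, 2018.
- *Preconditioning and momentum are all you need for high-dimensional linear regression.* arXiv:2612.08755, 2026.
- A. Tsybakov. *Introduction to Nonparametric Estimation.* Springer, 2009.
- A. Varre, L. Pillaud-Vivien, N. Flammarion. Last iterate convergence of SGD for least-squares in the interpolation regime. *NeurIPS*, 2021.
- D. Yarotsky. Corner gradient descent. Preprint, 2025.
- D. Yarotsky, M. Velikanov. SGD with memory: Fundamental properties and stochastic acceleration. Preprint, 2024.
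- D. Young. On Richardson's method for solving linear systems with positive definite matrices. *J. Math. and Phys.*, 1953.
- H. Zhang, Y. Liu, Q. Chen, C. Fang. The optimality of (accelerated) SGD for high-dimensional quadratic optimization. Preprint, 2024.

## Appendix A. Damping on Every Window

Throughout this appendix the step sizes are given by (5). Let $k_{s,t}=\max_{s<r\le t}b^{v(r)}$, with $k_{t,t}=0$.

**Lemma A.1.** *With $c=(\ln b)/m$, for all $0\le s\le t$ and $\lambda\in(0,1]$,*

$$
|p_{s,t}(\lambda)|\le b^{m+3}\,(1+b\,k_{s,t}\lambda)\,e^{-c(t-s)\lambda^\alpha}.
$$

*Proof.* The classical bound for the normalized Chebyshev polynomial gives

$$
\max_{z\in[1/b,1]}\prod_{a=1}^{m-1}|1-h_az|\le2\Big(\frac{\sqrt b-1}{\sqrt b+1}\Big)^{m-1}\le2e^{-2(m-1)/\sqrt b}\le b^{-4}. \tag{8}
$$

Choose $j\ge0$ with $b^{-j-1}<\lambda\le b^{-j}$, and put $X=(t-s)/m^{j+1}$. We group the times $r\in(s,t]$ by level.

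*Levels below $j$.* Here $0<\eta_r\lambda\le1$, so each factor has modulus at most $1$.

*Level $j$.* Any $m^{j+1}$ consecutive integers contain exactly one time of level $j$ with each digit $a\in\{1,\dots,m-1\}$. By (8) with $z=b^j\lambda$, each of the $\lfloor X\rfloor$ complete periods contributes at most $b^{-4}$. At most $m-1$ factors remain, each of modulus at most $b$. The total is at most $b^{m+3-4X}$.

*Levels above $j$.* If there are such times, set aside one of maximal level. Its factor has modulus at most $1+b\,k_{s,t}\lambda$.

For $i\ge1$, let $N_i$ count the remaining times of level at least $j+i$. The window contains fewer than $(t-s)/m^{j+i}+1$ multiples of $m^{j+i}$. If it contains any, the time set aside is one of them. Thus $N_i\le Xm^{1-i}$.

A time of level $j+i$ has $|1-\eta_r\lambda|\le b^{i+1}$. The remaining factors therefore contribute at most $b$ raised to the power $N_1+\sum_{i\ge1}N_i\le3X$.

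Multiplying the three bounds gives $b^{m+3}(1+b\,k_{s,t}\lambda)b^{-X}$. Finally, $m^{-j}=b^{-j\alpha}\ge\lambda^\alpha$, so $X\ge(t-s)\lambda^\alpha/m$. ∎

**Lemma A.2.** *Under the assumptions of Theorem 4.2,*

$$
\|p_{0,t}(H)w_*\|_H^2\lesssim R^2\langle t\rangle^{-\zeta},\qquad
\operatorname{tr}\big(H^2p_{s,t}(H)^2\big)\lesssim D\,\langle t-s\rangle^{\gamma-2}\Big(1+\frac{k_{s,t}}{\langle t-s\rangle}\Big)^2 .
$$

*Proof.* Put $Q=\langle t-s\rangle$. Since $\lambda\le1$, Lemma A.1 gives

$$
|p_{s,t}(\lambda)|\lesssim(1+k_{s,t}/Q)(1+Q\lambda)e^{-c(Q\lambda)^\alpha}.
$$

For $s=0$ we have $k_{0,t}\le t^{1/\alpha}\le Q$. Hence $\lambda^\zeta p_{0,t}(\lambda)^2\lesssim Q^{-\zeta}$, and the first claim follows from the source condition.

For general $s$, the same estimate gives

$$
\lambda^2p_{s,t}(\lambda)^2\lesssim Q^{-2}(1+k_{s,t}/Q)^2\min\{1,Q^2\lambda^2\}.
$$

The second claim follows because

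$$
\sum_i\min\{1,Q^2\lambda_i^2\}=\int_0^{1/Q}2Q^2\lambda\,\#\{i:\lambda_i\ge\lambda\}\,d\lambda\le2DQ^\gamma .\qquad∎
$$

## Appendix B. Control of the Noise

The proof of Theorem 4.2 has three parts. We first bound the weights (6), then show that they dominate the noise they generate, and finally apply induction to (3).

### B.1 Estimates for the weights

We use the following immediate facts.

- The numbers $\varepsilon_j\le1$ increase with $j$, and $\sum_j\varepsilon_j^p\lesssim1$ for $p\in\{\beta,1\}$.
- The quantity $f_j(t)$ is at least $1$, is nonincreasing in $j$, and depends on $t$ only through $[t]_j$.
- We have $f_K(t)=1$ and $f_j(0)=1$.

**Lemma B.1.** *We have $f_0(n)\lesssim1$, and $f_0(t-1)\lesssim b^{-v(t)}\omega_t$ for $1\le t\le n$.*

*Proof.* Let $1\le t\le n+1$ and $v=v(t)$. For $i<v$, the time $[t-1]_i=t-m^i$ has level exactly $i$. Its weight is therefore $b^if_{i+1}(t-1)$, which gives $f_i(t-1)=(1+\varepsilon_i)f_{i+1}(t-1)$. Hence $f_0(t-1)\lesssim f_v(t-1)$. Taking $t=n+1=m^K$ proves the first claim.

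Now let $t\le n$. Then $[t-1]_{v+1}=[t]_{v+1}$, so

$$
f_v(t-1)=f_{v+1}(t)+\varepsilon_vb^{-v}\omega_{t-m^v}.
$$

If $t-m^v$ is positive and has level $v$, the last term equals $\varepsilon_vf_{v+1}(t)$. Otherwise $t-m^v=[t]_{v+1}$, and the last term is at most

$$
b\,\varepsilon_{v+1}b^{-v-1}\omega_{[t]_{v+1}}\le b\,f_{v+1}(t).
$$

In both cases $f_v(t-1)\le(1+b)f_{v+1}(t)=(1+b)b^{-v}\omega_t$. ∎

For $0\le j\le K$ and a multiple $u$ of $m^j$ with $0\le u\le n$, call $[u,u+m^j)$ a *$j$-block*, and set

$$
\Omega_j(u)=\omega_u+b^jf_{j+1}(u)\ge b^j .
$$

**Lemma B.2.** *For every $j$-block and $p\in\{\beta,1\}$,*

$$
\sum_{u\le s<u+m^j}\omega_s^p\lesssim\Omega_j(u)^p. \tag{9}
$$

*Consequently,*

$$
\sum_{u\le s<u+m^j}\omega_s^{2-\beta}\lesssim b^{-j\beta}\,\Omega_j(u)^2. \tag{10}
$$

*Proof.* Let $q=mb^{-p}=b^{\alpha-p}<1$. Define $X_0=Y_0=0$ and

$$
Y_j=q(1+X_{j-1}+Y_{j-1}),\qquad X_j=X_{j-1}+\varepsilon_j^pY_j .
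$$

We show by induction on $j$ that

$$
S_j(u):=\sum_{u<s<u+m^j}\omega_s^p\le X_j\omega_u^p+Y_j\big(b^jf_{j+1}(u)\big)^p .
$$

For $j=0$ the sum is empty. For $j\ge1$, split the block into the $(j-1)$-blocks starting at $u+am^{j-1}$, $0\le a<m$. The function $f_j$ equals $f_j(u)$ at all these points. For $a\ge1$ the starting point has level $j-1$, so its weight is

$$
F:=b^{j-1}f_j(u)=b^{-1}\big(b^jf_{j+1}(u)+\varepsilon_j\omega_u\big).
$$

The induction hypothesis gives

$$
S_j(u)\le X_{j-1}\omega_u^p+m(1+X_{j-1}+Y_{j-1})F^p .
$$

Subadditivity of $z\mapsto z^p$ completes the induction step.

Since $X_j$ is nondecreasing, $Y_j\le\frac q{1-q}(1+X_{j-1})$. Therefore

$$
1+X_j\le\prod_{i\le K}\Big(1+\frac q{1-q}\varepsilon_i^p\Big)\lesssim1,
$$

and $Y_j\lesssim1$ as well. This proves (9).

For (10), use $\sum\omega_s^{2-\beta}\le(\sum\omega_s)^{2-\beta}$, then (9) with $p=1$, and finally $\Omega_j(u)\ge b^j$. ∎

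**Lemma B.3.** *We have $\sum_{t=1}^n\varphi_t\lesssim1$ and $\sum_{t=1}^n\psi_t\lesssim1$.*

*Proof.* For $1\le j\le K$, the times $m^{j-1}\le t<m^j$ have $\langle t\rangle\asymp b^j$. They lie in the first $j$-block, for which $\Omega_j(0)=b^j$. By (9), they contribute $\lesssim b^{-(K-j)\delta}$ to the first sum.

For $0\le j\le K$, the times with $m^{j-1}<n-t+1\le m^j$ have $\langle n-t\rangle\asymp b^j$. They lie in the last $j$-block. Its starting point $[n]_j=m^K-m^j$ is zero or has level $j$. Thus $\Omega_j([n]_j)\le2b^jf_0(n)\lesssim b^j$ by Lemma B.1. By (9), these times contribute $\lesssim b^{-(K-j)\gamma/2}$ to the second sum.

Both series over $j$ are geometric. ∎

### B.2 The feedback estimate

Define

$$
G(s,t)=\langle t-s\rangle^{\tau-2}\Big(1+\frac{k_{s,t}}{\langle t-s\rangle}\Big)^2 .
$$

Since $\gamma\le\tau$, Lemma A.2 gives $\operatorname{tr}(H^2p_{s,t}(H)^2)\lesssim D\,G(s,t)$.

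**Lemma B.4.** *For $z\in\{0,\zeta\}$ and $1\le t\le n$,*

$$
\sum_{s=1}^t\frac{\omega_s^2}{B_s}\langle s\rangle^{-z}G(s,t)\lesssim\frac{\kappa^\tau}N\langle t\rangle^{-z}f_0(t)^2 .
$$

*Proof.* **(1) Times $s\le t/2$.** Here $k_{s,t}\le\langle t\rangle\asymp\langle t-s\rangle$, so $G(s,t)\lesssim\langle t\rangle^{\tau-2}$. Using $B_s\ge N\varphi_s$ and applying (10) to the first $j$-block, we get

$$
\sum_{m^{j-1}\le s<m^j}\frac{\omega_s^2}{B_s}\langle s\rangle^{-z}\lesssim\frac{\kappa^\delta}N\,b^{j(2-\delta-z)} .
$$

The exponent $2-\delta-z$ is positive, and only indices with $b^j\lesssim\langle t\rangle$ occur. These times therefore contribute

$$
\lesssim N^{-1}\kappa^\delta\langle t\rangle^{\tau-\delta-z}\le N^{-1}\kappa^\tau\langle t\rangle^{-z},
$$

where we used $\delta<\tau$ and $\langle t\rangle\le\kappa$.

**(2) Times $s>t/2$.** Here $\langle s\rangle^{-z}\lesssim\langle t\rangle^{-z}$. Also $B_s\ge N\kappa^{-\beta}\omega_s^\beta$, because $\delta\le\beta$. It suffices to prove

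$$
\sum_{s=1}^t\omega_s^{2-\beta}G(s,t)\lesssim\kappa^{\tau-\beta}f_0(t)^2 . \tag{11}
$$

Partition the times into the sets

$$
W_j=\{s\in[1,t]:m^{j-1}<t-s+1\le m^j\},\qquad0\le j\le K.
$$

Fix $j$ and put $u=[t]_j$. On $W_j$ we have $\langle t-s\rangle\asymp b^j$ and $u-m^j<s\le t<u+m^j$. We will use the identity $b^{j(\tau-\beta)}=\kappa^{\tau-\beta}\varepsilon_j^2$.

*The times $s\in W_j$ with $s\ge u$.* For these, $k_{s,t}<b^j$. By (10), their contribution to (11) is

$$
\lesssim\kappa^{\tau-\beta}\big(\varepsilon_jb^{-j}\Omega_j(u)\big)^2\le\kappa^{\tau-\beta}\big(\varepsilon_jb^{-j}\omega_{[t]_j}+\varepsilon_jf_0(t)\big)^2 . \tag{12}
$$

*The times $s\in W_j$ with $s<u$.* If any exist, then $u>0$. Put $v=v(u)\ge j$ and $u'=u-m^j\ge0$. These times lie in the $j$-block starting at $u'$, and they have $k_{s,t}=b^v$. By (10), their contribution is

$$
\lesssim\kappa^{\tau-\beta}\big(\varepsilon_jb^{-j}\cdot b^{v-j}\Omega_j(u')\big)^2 . \tag{13}
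$$

Lemma B.1 gives

$$
f_{j+1}(u')=f_{j+1}(u-1)\le f_0(u-1)\lesssim b^{-v}\omega_u .
$$

If $u'$ is not a multiple of $m^{j+1}$, it has level $j$, and $\omega_{u'}=b^jf_{j+1}(u')$. If it is a multiple of $m^{j+1}$, then $v=j$ and $u'=[t]_{j+1}$. In both cases,

$$
b^{v-j}\Omega_j(u')\lesssim\omega_{[t]_j}+\omega_{[t]_{j+1}} . \tag{14}
$$

By (12)–(14), the left side of (11) is

$$
\lesssim\kappa^{\tau-\beta}\Big(\sum_{j=0}^K\varepsilon_j\big(b^{-j}\omega_{[t]_j}+b^{-j}\omega_{[t]_{j+1}}+f_0(t)\big)\Big)^2 .
$$

The inner sum is $\lesssim f_0(t)$. This follows from (6), the monotonicity and summability of $\varepsilon_j$, and $\omega_{[t]_{K+1}}=0$. This proves (11). ∎

### B.3 Proofs of the upper bounds

*Proof of Theorem 4.2.* Since $n<\kappa^\alpha\le N$, Lemma B.3 gives $\sum_tB_t\lesssim N$.

Let $\ell_t=R^2\langle t\rangle^{-\zeta}+\sigma^2$. We show by induction that, for a constant $\Lambda\ge1$,

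$$
L_t+\sigma^2\le\Lambda\,\ell_tf_0(t)^2\qquad(0\le t\le n). \tag{15}
$$

This holds at $t=0$, since $L_0\le R^2$. Suppose it holds at all times before $t$. By (5), Lemma B.1 and $\ell_{s-1}\lesssim\ell_s$,

$$
\eta_s^2(L_{s-1}+\sigma^2)\lesssim\Lambda\,\omega_s^2\ell_s\qquad(1\le s\le t). \tag{16}
$$

Insert this in (3), and apply Lemmas A.2 and B.4. We obtain

$$
L_t+\sigma^2\le C_1\ell_t+C_2\Lambda\frac{D\kappa^\tau}N\ell_tf_0(t)^2,
$$

where $C_1,C_2\ge1$ do not depend on $\Lambda$ or $A$. The choices $\Lambda=2C_1$ and $A=2C_2$ complete the induction.

We now sharpen the bound at $t=n$. Every $r\in(s,n]$ satisfies $m^{v(r)}\le m^K-r\le n-s$, so $k_{s,n}\le\langle n-s\rangle$. By (3), (16) and Lemma A.2,

$$
L_n\lesssim R^2\kappa^{-\zeta}+DR^2\sum_{s=1}^n\frac{\omega_s^2}{B_s}\langle s\rangle^{-\zeta}G(s,n)+D\sigma^2\sum_{s=1}^n\frac{\omega_s^2}{B_s}\langle n-s\rangle^{\gamma-2}.
$$

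The middle term is $\lesssim R^2\kappa^{-\zeta}$, by Lemma B.4, $f_0(n)\lesssim1$ and $N\ge D\kappa^\tau$.

For the last term, note that $\omega_s^2\langle n-s\rangle^{\gamma-2}=\kappa^\gamma\psi_s^2$ and $B_s\ge N\psi_s$. By Lemma B.3, that term is at most

$$
\frac{D\sigma^2\kappa^\gamma}N\sum_s\psi_s\lesssim\frac{D\sigma^2\kappa^\gamma}N .\qquad∎
$$

*Proof of Theorem 4.1.* Apply Theorem 4.2 with $\tau=1/\theta$, $\gamma=1/\nu$ and $D=R=1$. Let $C_3$ be the constant in its sample bound. Put $N=T/C_3$ and

$$
\kappa_*=\min\big\{(N/A)^\theta,\ (T/\sigma^2)^{1/(\zeta+\gamma)}\big\},
$$

where the second entry is $+\infty$ if $\sigma=0$. The claimed bound is of order $\kappa_*^{-\zeta}$.

If $\kappa_*<b$, take no steps. The risk is then at most $1\lesssim\kappa_*^{-\zeta}$.

Otherwise, let $\kappa$ be the largest power of $b$ not exceeding $\kappa_*$. Then $N\ge A\kappa^\tau$, at most $T$ samples are used, and $L_n\lesssim\kappa^{-\zeta}+\sigma^2\kappa^\gamma/T\lesssim\kappa_*^{-\zeta}$. ∎

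*Proof of Corollary 4.3.* Take $\tau=\gamma=1/2+\epsilon$, $\zeta=1$ and $D=\operatorname{tr}(H^{1/2})\ge1$. The counting condition holds because $\#\{i:\lambda_i\ge\lambda\}\le D\lambda^{-1/2}\le D\lambda^{-\gamma}$.

By translation, Theorem 4.2 applies from any starting point $w$, with $R^2=\|w-w_*\|^2\le\|w-w_*\|_H^2/\mu$. Taking $\kappa\asymp1/\mu$ large enough halves the expected excess risk, at a cost of $O(D\mu^{-\tau})$ samples. The schedule does not depend on $R$, so it can be repeated $k$ times, conditioning on the starting point each time. ∎

## Appendix C. Lower Bounds

### C.1 Arbitrary estimators and arbitrary memory

**Lemma C.1.** *Let $r\ge1$ and $\Lambda>0$, and let $p$ be a real polynomial of degree at most $r$ with $p(0)=1$. Then $|p(\lambda)|\ge1/2$ for some $\lambda\in[\Lambda/(4r^2),\Lambda]$.*

*Proof.* Let $P\ge1$ be the maximum of $|p|$ on $[0,\Lambda]$. If it is attained in the stated interval, we are done. Otherwise it is attained in $[0,\Lambda/(4r^2)]$. Markov's polynomial inequality gives $|p'|\le2r^2P/\Lambda$ on $[0,\Lambda]$, so $|p(\Lambda/(4r^2))|\ge P/2$. ∎

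*Proof of Theorem 5.1.* (i) Take centered Gaussian inputs with $H=d^{-\nu}I_d$. The source condition becomes $\|w_*\|_H^2\le d^{-\nu\zeta}$.

For the first term, let $d=2T$ and $\xi=0$, and draw $w_*$ uniformly from the boundary sphere. Reflection across the span of the $T$ inputs preserves both the prior and the labels. The component of $w_*$ orthogonal to that span therefore has posterior mean zero. The Bayes risk is at least $(1-T/d)d^{-\nu\zeta}\gtrsim T^{-\nu\zeta}$.

For the second term, let $\sigma>0$, let $\xi\sim N(0,\sigma^2)$ be independent of $x$, and put $d=\lfloor(T/\sigma^2)^{1/(\nu\zeta+1)}\rfloor\ge1$. Let $H^{1/2}w_*$ range over $\{\pm a\}^d$, with $a^2=\sigma^2/(4T)$. All these targets satisfy the source condition.

Neighboring vertices give sample laws with Kullback–Leibler divergence $2Ta^2/\sigma^2=1/2$, and hence total variation at most $1/2$. Under this condition, Assouad's lemma (Tsybakov, 2009, Theorem 2.12) states that every estimator misidentifies at least $d/4$ signs in expectation at some vertex. The risk is thus at least $da^2/4\gtrsim(\sigma^2/T)^{\nu\zeta/(\nu\zeta+1)}$.

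(ii) Take $d=1$, a centered Gaussian input of variance $\lambda\in(0,1]$, $\xi=0$, and $\|w_*\|_H^2=\lambda^\zeta$. By induction on $t$, the means of the iterate and of each buffer have the form $q(\lambda)w_*$, where $q$ is a polynomial of degree at most $t$ with $q(0)=0$.

Hence $\mathbb Ew_T-w_*=-p(\lambda)w_*$, with $\deg p\le T$ and $p(0)=1$. By Jensen's inequality, the risk is at least $\lambda^\zeta p(\lambda)^2$. Lemma C.1 with $\Lambda=1$ gives a $\lambda$ for which this is at least $\frac14(4T^2)^{-\zeta}$. ∎

### C.2 Bounded batch sizes

*Proof of Theorem 5.2.* Let $\mathcal R$ be the worst-case risk. We may assume $\mathcal R\le1$. Put $\gamma=1/\nu$ and $r_0=\lceil2\zeta/\gamma\rceil$. List the absolute step sizes as $\eta_{(1)}\ge\dots\ge\eta_{(n)}$, and set

$$
S=1+\sum_{r_0<r\le n}\eta_{(r)} .
$$

We show that $\mathcal R\gtrsim S^{-\zeta}$, and then that $S\lesssim B^{2\nu}T$. We use repeatedly that

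$$
\prod_{s\in I}(1-\eta_s\lambda)\ge\tfrac12\qquad\text{whenever }\ \lambda\ge0\ \text{ and }\ \lambda\sum_{s\in I}|\eta_s|\le\tfrac12 . \tag{17}
$$

**(1) The bias.** Apply Lemma C.1 with $\Lambda=1/(2S)$ to the product of the factors belonging to the $r_0$ largest steps (all steps, if $n<r_0$). Apply (17) to the other factors. This gives $\lambda\in[1/(8r_0^2S),1/(2S)]$ with $|p_{0,n}(\lambda)|\ge1/4$. The one-dimensional instance from Appendix C.1 then yields $\mathcal R\gtrsim S^{-\zeta}$.

**(2) Noise passed along the long steps.** Let $i_0=\lceil(2S)^\gamma\rceil$. Take noiseless centered Gaussian data with $d=2i_0$ and $\lambda_i=i^{-\nu}$. Let $w_*$ lie along the eigenvector of index $i_0$, with $\|w_*\|_H^2=\lambda_{i_0}^\zeta$. Note that $\lambda_{i_0}\le1/(2S)$ and $\lambda_{i_0}\asymp1/S$.

Suppose that a window $(s,t]$ has total absolute step size $g\le S-1$. Put $i_1=\lceil(2+2g)^\gamma\rceil\le i_0$. By (17),

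$$
\operatorname{tr}\big(H^2p_{s,t}(H)^2\big)\ge\frac14\sum_{i=i_1}^{2i_1}i^{-2\nu}\ge c_1(1+g)^{\gamma-2}, \tag{18}
$$

where $c_1>0$ depends only on $\nu$.

Fix $r$ with $r_0<r\le n$. Let $s_1<\dots<s_r$ be the times of the $r$ largest steps, and put $s_{r+1}=n+1$. Let $g_i=\sum_{s_i<s<s_{i+1}}|\eta_s|$. The steps outside $\{s_1,\dots,s_r\}$ have total absolute size at most $S-1$. In particular, $\sum_ig_i\le S-1$.

The first term of (4), together with (17), gives $L_{s_1-1}\gtrsim S^{-\zeta}$. Keeping only the term $s=s_i$ in (4), and using (18), gives

$$
L_{s_{i+1}-1}\ge\frac{c_1\eta_{(r)}^2}B(1+g_i)^{\gamma-2}L_{s_i-1}\qquad(1\le i\le r).
$$

Multiply these inequalities, and apply the inequality of arithmetic and geometric means to the numbers $1+g_i$. We obtain

$$
1\ge\mathcal R\ge L_n\gtrsim S^{-\zeta}\Big(\frac{c_1\eta_{(r)}^2}B(1+S/r)^{\gamma-2}\Big)^r .
$$

Now $S^{1/r}\le2(1+S/r)^{1/r}$ and $\zeta/r\le\gamma/2$. Taking $2r$-th roots therefore gives, uniformly in $r$,

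$$
\eta_{(r)}\lesssim\sqrt B\,(1+S/r)^{1-\gamma/4}.
$$

**(3) Summation.** Summing over $r_0<r\le n\le T$ yields

$$
S\lesssim\sqrt B\,\big(T+S^{1-\gamma/4}T^{\gamma/4}\big).
$$

If $S\ge T$, the second term dominates, so $(S/T)^{\gamma/4}\lesssim\sqrt B$. In all cases, $S\lesssim B^{2\nu}T$. Combined with part (1), this gives $\mathcal R\gtrsim(B^{2\nu}T)^{-\zeta}$. ∎
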